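# Dimension-independent bounds beyond the saturation order for periodic spline networks

Claude

*Autonomous unpublished manuscript*

Let $\phi$ be a $2\pi$-periodic spline of degree $m$ with simple knots in $(\pi/R)\mathbf Z$ and nonzero $R$th Fourier coefficient, such as the square wave or the triangle wave. We show that one hidden layer of $n$ neurons, with real weights of size at most $W$, $1\le W\le n$, approximates every sufficiently smooth periodic function uniformly on $[-\pi,\pi]^s$ with error $(nW)^{-m-1}$, up to a logarithmic factor. This order is best possible. With no bound on the weights, we obtain the mean square error $n^{-4m-7/2}$, again up to a logarithmic factor. The constants are independent of $s$ when the target is measured by a weighted quasi-norm of its Fourier coefficients. We also prove that square wave networks with polynomially bounded *integer* weights cannot approximate the cosine uniformly better than $n^{-1-o(1)}$, whereas real weights give $n^{-2+o(1)}$.

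## 1. Introduction

A network with one hidden layer of $n$ neurons and activation function $\phi$ evaluates a function

$$\sum_{j=1}^n a_j\phi(\mathbf w_j\cdot\mathbf x+b_j),\qquad \mathbf x\in\mathbf R^s. \tag{1.1}$$

Mhaskar and Micchelli [1] obtained dimension-independent bounds for such networks when $\phi$ is periodic. They replace the target by a trigonometric sum, and then replace each exponential by $2N$ neurons. The second step costs an error proportional to that of the best $N$-term trigonometric approximation of $\phi$. For a periodic spline of degree $m$ this is $\mathcal O(N^{-m-1/2})$; their Example 2, a periodized B-spline, records $\mathcal O(N^{-m})$. The weights in [1] are integers, a restriction adopted along with periodicity as a convenience. We ask how far the second step can be improved for splines, and what the restriction costs.

The natural benchmark is the order $m+1$ of spline approximation, which equally spaced translates attain. We refer to [2, 3] for constructions based on translates. Siegel and Xu [4] proved that networks with the truncated power $x_+^m$ reach this order, up to a logarithm, for sufficiently smooth functions in every dimension, and that the order then saturates. For general periodic activation functions with real weights, they obtained the order $1/2$ under weak assumptions on the target [5].

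Faster convergence is known in other situations. Deep networks with periodic neurons converge faster than any power [6]. Dyadic dilates of the triangle wave approximate the particular function $x^2$ exponentially well [7]. Integer dilates of two triangle waves form a Riesz basis [8]. In [9], a fixed number of copies of an Euler spline are combined to cancel overtones, and convergence is studied as the degree grows. We are not aware of a published order above $m+1$, for general smooth targets, with one hidden layer and a fixed periodic spline.

A periodic neuron with a weight of size $W$ has about $W$ knots on a fixed interval. The error of (1.1) therefore cannot, in general, be smaller than $(nW)^{-m-1}$. One would not expect this bound to be attained, because the knots of a neuron form a rigid pattern governed by a single coefficient. We prove that it is attained, up to logarithms, for all $1\le W\le n$. In particular, $n$ square waves approximate a smooth function uniformly with error $n^{-2+o(1)}$. Larger weights raise the mean square order to at least $4m+7/2$. In the other direction, we prove that for step activation functions in the uniform norm, polynomially bounded integer weights give no gain in order at all.

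The results are stated in Section 2 and proved in Section 3.

## 2. Main results

Let $Q^s:=[-\pi,\pi]^s$. We write $\|\cdot\|_s$ for the $L^2$ norm with respect to normalized Lebesgue measure on $Q^s$, and $\|\cdot\|_{\infty,s}$ for the essential supremum on $Q^s$. The sum of the absolute values of the components of a vector $\mathbf w$ is denoted by $|\mathbf w|$.

For $1\le W\le\infty$, let $\Pi^W_{\phi,n,s}$ be the set of networks (1.1) with $a_j,b_j\in\mathbf R$, $\mathbf w_j\in\mathbf R^s$, and $|\mathbf w_j|\le W$. No bound is placed on the coefficients $a_j$. We set

$$E^W_{\phi,n,s}(f):=\inf_{g\in\Pi^W_{\phi,n,s}}\|f-g\|_s,\qquad U^W_{\phi,n,s}(f):=\inf_{g\in\Pi^W_{\phi,n,s}}\|f-g\|_{\infty,s}. \tag{2.1}$$

A real $2\pi$-periodic function $\phi$ is called an *admissible spline of degree* $m\ge0$ if there is an integer $R\ge1$ such that the distribution $\phi^{(m+1)}$ is a measure supported on $(\pi/R)\mathbf Z$ and $\hat\phi(R)\ne0$. Put $\gamma:=33(m+1)$ and $\tau:=1/(4m+5)$. For a real function $f$ that is $2\pi$-periodic in each variable, define

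$$\|f\|_{*,s}:=\Big\{\sum_{\mathbf k\in\mathbf Z^s}\big[(1+|\mathbf k|)^\gamma|\hat f(\mathbf k)|\big]^\tau\Big\}^{1/\tau}. \tag{2.2}$$

This is finite whenever $f$ has sufficiently many derivatives. We have not tried to optimize $\gamma$ or $\tau$. The letters $c,c'$ denote positive constants that depend only on $\phi$ and may change from one occurrence to the next.

**Theorem 2.1** *Let $\phi$ be an admissible spline of degree $m$, and let $s\ge1$, $n\ge2$, and $1\le W\le n$. If $\|f\|_{*,s}<\infty$, then*

$$U^W_{\phi,n,s}(f)\le c\,\frac{(\log n)^\gamma}{(nW)^{m+1}}\,\|f\|_{*,s}. \tag{2.3}$$

*On the other hand,*

$$E^W_{\phi,n,s}(\cos x_1)\ge \frac{c'}{(nW)^{m+1}}. \tag{2.4}$$

Since $\|\cos x_1\|_{*,s}$ does not depend on $s$, this determines the degree of approximation of the unit ball of (2.2), up to logarithms, in both norms and in all dimensions. The choice $W=n$ gives the order $2m+2$. Larger weights give more.

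**Theorem 2.2** *Let $\phi$ be an admissible spline of degree $m$, and let $s\ge1$, $n\ge2$, and $\|f\|_{*,s}<\infty$. Then*

$$E^\infty_{\phi,n,s}(f)\le c\,\frac{(\log n)^\gamma}{n^{4m+7/2}}\,\|f\|_{*,s}. \tag{2.5}$$

The proof also gives an estimate with the two parameters used in [1, Theorem 2.1].

**Corollary 2.3** *Let $\phi$ be an admissible spline of degree $m$, and let $f$ be real with $\|f\|_{SF,s}:=\sum|\hat f(\mathbf k)|<\infty$. Let $f_\Lambda$ be its Fourier sum over a set $\Lambda$ of $n$ frequencies, all satisfying $|\mathbf k|\le D$. Then, for $N\ge2$,*

$$E^\infty_{\phi,nN,s}(f)\le\|f-f_\Lambda\|_s+c\,\frac{(D+\log N)^\gamma}{N^{4m+7/2}}\,\|f\|_{SF,s}. \tag{2.6}$$

Thus the exponent $m+1/2$ obtainable from [1] becomes $4m+7/2$. The price is a dependence on $D$, which is absent in [1].

*Example 1: The square wave and the triangle wave*

The function $\operatorname{sgn}(\sin x)$ is admissible with $m=0$ and $R=1$. Up to logarithms, it gives the uniform error $n^{-2}$ and the mean square error $n^{-7/2}$, whereas the Heaviside function saturates at $n^{-1}$. The same upper bounds hold for the activation function $\lfloor y\rfloor$, because $1+2\lfloor y\rfloor-2\lfloor y+1/2\rfloor$ is a square wave. The periodic extension of $|x|$ from $[-\pi,\pi]$ is admissible with $m=1$ and $R=1$. It gives $n^{-4}$ and $n^{-15/2}$, whereas $x_+$ saturates at $n^{-2}$.

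*Example 2: The periodized B-spline*

The periodization of the B-spline of degree $m$ with knots $0,\pi/R,\dots,(m+1)\pi/R$ has Fourier coefficients proportional to $((1-e^{-i\pi k/R})/k)^{m+1}$, so it is admissible. This is the activation function of [1, Example 2] with its support rescaled. Our proof needs the rescaling: it does not cover the spacing $1/(m+1)$ used there, which is incommensurable with the period.

Our last theorem shows that Theorem 2.1 is false if the weights are required to be integers.

**Theorem 2.4** *Let $\phi$ be a $2\pi$-periodic step function with finitely many jumps per period, and let $\epsilon>0$. There is a constant $c_\epsilon>0$, depending only on $\phi$ and $\epsilon$, such that every $g\in\Pi^W_{\phi,n,s}$, $1\le W<\infty$, with weights in $\mathbf Z^s$ satisfies*

$$\|\cos x_1-g\|_{\infty,s}\ge \frac{c_\epsilon}{n\,(nW)^{\epsilon}}. \tag{2.7}$$

If $\hat\phi(1)\ne0$, a Riemann sum for $\int e^{iu}\phi(x_1-u)\,du$ already gives the error $c/n$ with $W=1$. Hence, for uniform approximation of the cosine by square waves with $W=n$, the exact order is $1$ with integer weights and $2$ with real weights.

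Intuitively, a periodic function multiplied by a slowly varying amplitude is a superposition of periodic functions with slightly different periods, as in the phenomenon of beats. If the periods are chosen by means of neighboring Farey fractions, all the knots fall on one fine grid. In this way, about $n$ neurons reproduce a spline with $n^2$ knots.

## 3. Proofs

Let $r:=m+1$, $e(y):=e^{2\pi iy}$, and $I:=[-1,1]$. Let $\langle y\rangle$ be the distance from $y$ to $\mathbf Z$. We work with the Euler spline

$$\mathcal E(y):=\sum_{k\ \mathrm{odd}}\frac{e(ky)}{(2\pi ik)^r},\qquad \mathcal E^{(r)}=\frac12\sum_{j\in\mathbf Z}(-1)^j\delta_{j/2}. \tag{3.1}$$

An *$\mathcal E$-network* is a finite sum of terms $a\,\mathcal E(wy+b)$ with $a\in\mathbf C$ and $w,b\in\mathbf R$. Our main task is to approximate $e(\xi y)$ on $I$. Until the end of Lemma 3.4, we fix $\xi\ge1/2$ and an integer $N\ge24\xi$, and put $L:=\xi+\log N$. Then $2\le L\le N$.

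Let $\Omega$ be the convolution of the indicator function of $[-1/2,1/2]$ with the probability density proportional to $\exp(-1/(1-36y^2))$ on $|y|<1/6$. Then $\Omega=1$ on $[-1/3,1/3]$, $\Omega=0$ outside $[-2/3,2/3]$, and $\sum_j\Omega(y+j)=1$. The function $\chi(y):=\Omega(y)-\Omega(2y)$ is nonnegative, is supported in $1/6\le|y|\le2/3$, and satisfies the standard Gevrey estimates $|\chi^{(j)}|\le c^{j+1}(j!)^2$.

For $A\ge1$, a *block of $A$* is a pair $(v,B)$ with $B=2^{-u-v}A>1$, where $u,v\ge0$ are integers. There are at most $(1+\log_2A)^2$ blocks. Writing a nonzero integer as $2^vb$ with $b$ odd and telescoping in $u$, we obtain, for any sequence $(z_a)$,

$$\sum_{a\ne0}\Omega(a/A)z_a=\sum_{(v,B)}\ \sum_{b\ \mathrm{odd}}\chi(b/B)\,z_{2^vb}. \tag{3.2}$$

**Lemma 3.1** *Let $J:=\lceil c_0L\rceil$, where $c_0\ge1$ is a sufficiently large constant depending only on $m$. Let $\eta_0,\dots,\eta_J\in[-6\xi,6\xi]$ have mutual distances at least $1/(50J^2)$, and let $\ell_0,\dots,\ell_J$ be the fundamental polynomials of Lagrange interpolation at these nodes.*

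*(a) If $y\in I$ and $1/6\le|\beta|\le2/3$, $\beta\in\mathbf R$, then*

$$\Big|e(\xi y)-\sum_{l=0}^J\ell_l(\xi/\beta)\,e(\beta\eta_ly)\Big|\le N^{-10r}. \tag{3.3}$$

*(b) Let $F$ be holomorphic with $|F|\le N^{4r}$ in $|\beta|>1/12$, and let $1\le B\le N^3$. Then, for each $l$,*

$$\Big|\sum_{b\ \mathrm{odd}}\chi(b/B)F(b/B)\,\ell_l(\xi B/b)\,e(bz)\Big|\le cN^{-10r}\qquad\text{if }\langle2z\rangle\ge L^3/B. \tag{3.4}$$

*Proof* The sum in (3.3) is the interpolant of $\eta\mapsto e(\beta\eta y)$, evaluated at $\xi/\beta\in[-6\xi,6\xi]$. Its error is at most $(24\pi\xi)^{J+1}/(J+1)!$. For large $c_0$, this is at most $e^{-J}\le N^{-10r}$.

For (b), we have $|\ell_l(\xi/\beta)|\le(900\,\xi J^2)^J\le e^{cL\log L}$ for complex $|\beta|>1/12$. Let $h(\beta):=\chi(\beta)F(\beta)\ell_l(\xi/\beta)$. Cauchy's estimates and Leibniz's rule give $|h^{(j)}|\le e^{cL\log L}c^{j+1}(j!)^2$. Integrating by parts $j$ times and optimizing $j$, we find that the Fourier transform $\hat h(\zeta):=\int h(\beta)e(-\zeta\beta)\,d\beta$ satisfies

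$$|\hat h(\zeta)|\le\exp\big(cL\log L-c'\sqrt{|\zeta|}\big).$$

By Poisson summation, the sum in (3.4) equals $\frac B2\sum_j(-1)^j\hat h(B(j-2z)/2)$. If $B\langle2z\rangle\ge L^3$, its modulus is at most $cN^3\exp(cL\log L-c'L^{3/2})$. Since $\log N\le L$, this proves (3.4). ■

An *alternating progression of difference $q$* is a function on $\mathbf Z$ that equals $(-1)^j$ at $t_0+jq$, $j\in\mathbf Z$, and vanishes elsewhere. The following arithmetic statement is the core of the construction.

**Theorem 3.2** *Let $P\le N$ be an odd positive integer and $M:=NP$. There is a linear combination $u$ of at most $cNL^7$ alternating progressions, each of difference at least $N$, such that*

$$|u(t)-e(\xi t/M)|\le cN^{-7r},\qquad t\in\mathbf Z,\quad|t|\le M. \tag{3.5}$$

*Proof* Since $\sum_a\Omega(a/P)e(at/P)=P\,\mathbf 1_{P\mid t}$, formula (3.2) gives

$$e(\xi t/M)=P\,\mathbf 1_{P\mid t}\,e(\xi t/M)-\sum_{(v,B)}\ \sum_{b\ \mathrm{odd}}\chi(b/B)\,e(2^vbt/P)\,e(\xi t/M), \tag{3.6}$$

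where $(v,B)$ runs over the blocks of $P$. On $|t|\le M$, the first term is supported on $2N+1$ points. It therefore agrees there with a combination of $2N+1$ alternating progressions of difference $3M$.

Fix a block. As $P$ is odd, there is an integer $q_*\in[0,P)$ with $2^{v+1}q_*\equiv-1\pmod P$. Let $d:=P\lceil BN/P\rceil$, so that $BN\le d\le2BN$, and put

$$q_l:=q_*+(J+l)d,\qquad \eta_l:=\frac{BN}{2q_l},\qquad l=0,\dots,J.$$

Then $JBN\le q_l\le5JBN$. The nodes lie in $(0,1/4]$, and $\eta_l-\eta_{l+1}=BNd/(2q_lq_{l+1})\ge1/(50J^2)$. Moreover,

$$\theta_l:=\frac{2^v}P+\frac{\eta_l}{BM}=\frac{a_l}{2q_l},\qquad\text{where } a_l:=\frac{2^{v+1}q_l+1}{P}. \tag{3.7}$$

Here $a_l$ is an odd integer coprime to $q_l$.

We apply (3.3), with $\beta=b/B$ and $y=t/M$, to the last factor in (3.6). The total error over all blocks is at most $2PN^{-10r}$. The contribution of our block becomes $\sum_lG_l(\theta_lt)$, where

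$$G_l(z):=\sum_{b\ \mathrm{odd}}\chi(b/B)\,\ell_l(\xi B/b)\,e(bz).$$

Because $a_l$ and $b$ are odd, $G_l(\theta_lt)$ changes sign when $t$ is increased by $q_l$. It is thus a combination of alternating progressions of difference $q_l$, with coefficients $G_l(\theta_lt_0)$, $0\le t_0<q_l$.

We keep only those $t_0$ for which $\langle a_lt_0/q_l\rangle<L^3/B$. Since $a_l$ is coprime to $q_l$, their number is at most $2q_lL^3/B+1\le cNL^4$. The discarded progressions have disjoint supports, so by (3.4), with $F=1$, their sum is bounded by $cN^{-10r}$. There are at most $cL^3\le cN^3$ triples $(v,B,l)$, and the theorem follows. ■

For an integer $M\ge N$, consider

$$S_M(y):=\sum_{a\in\mathbf Z}\sigma_a\,e((\xi+aM)y),\qquad\sigma_a:=\Big(\frac{\xi}{\xi+aM}\Big)^r. \tag{3.8}$$

This is a normalization of Schoenberg's exponential Euler spline [10]. We have

$$S_M^{(r)}=\frac{(2\pi i\xi)^r}{M}\sum_{t\in\mathbf Z}e(\xi t/M)\,\delta_{t/M},\qquad \|S_M-e(\xi\,\cdot)\|_{L^\infty}\le c(\xi/M)^r. \tag{3.9}$$

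The identity is Poisson's formula. The estimate follows from absolute convergence if $r\ge2$. If $r=1$, we use $\sigma_a=\xi/(aM)+\mathcal O(\xi^2/(aM)^2)$ and the boundedness of $\sum_{a\ne0}e(az)/a$.

**Lemma 3.3** *Let $P\le N$ be an odd positive integer and $M:=NP$. There is an $\mathcal E$-network $g$ with at most $cNL^7$ terms, all with $|w|\le P/2$, such that $\|g-S_M\|_{L^\infty(I)}\le cN^{-6r}$. In particular,*

$$\|g-e(\xi\,\cdot)\|_{L^\infty(I)}\le c\,(\xi/(NP))^r. \tag{3.10}$$

*Proof* The $r$th derivative of $\mathcal E((My-t_0)/(2q))$ is a nonzero multiple of $\sum_j(-1)^j\delta_{(t_0+jq)/M}$. If $q\ge N$, its weight $M/(2q)$ is at most $P/2$. Theorem 3.2 therefore gives a network $g_0$ with

$$g_0^{(r)}=\frac{(2\pi i\xi)^r}{M}\sum_tu(t)\,\delta_{t/M}.$$

By (3.5), (3.9), and $2\pi\xi\le N$, the measure $(g_0-S_M)^{(r)}$ has total variation at most $cN^{-6r}$ on $I$. Hence $g_0-S_M$ is uniformly within $cN^{-6r}$ of a polynomial of degree at most $m$ on $I$.

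On $(0,1/2)$, the function $\mathcal E$ is a polynomial of exact degree $m$. So any $m+1$ functions $\mathcal E(y/16+b)$ with distinct $b\in(1/8,3/8)$ span the polynomials of degree at most $m$ on $I$. We use them to subtract this polynomial from $g_0$. Finally, (3.10) follows from (3.9) and $M\le N^2$. ■

Next, we use beats a second time, to remove the terms $a\ne0$ from (3.8).

**Lemma 3.4** *There is an $\mathcal E$-network $g$ with at most $cNL^7$ terms such that*

$$\|g-e(\xi\,\cdot)\|_{L^2(I)}\le cL^{4r}N^{1/2-4r}. \tag{3.11}$$

*Proof* Let $P$ be the largest odd integer not exceeding $N$, so that $M=NP\ge N^2/2$. By Lemma 3.3, it suffices to approximate $S_M-e(\xi\,\cdot)$.

*Step 1: Reduction to periodic functions.* We insert the factor $\Omega(a/N^3)$ in (3.8). By orthogonality, this causes an error of at most $c(\xi/M)^rN^{3/2-3r}\le c\xi^rN^{1/2-4r}$.

Take the Chebyshev nodes $\eta_l:=6\xi\cos\frac{(2l+1)\pi}{2J+2}$. They are separated as required in Lemma 3.1. They also satisfy $|\ell_l|\le2$ on $[-6\xi,6\xi]$, because

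$$\ell_l(6\xi\cos\theta)=\frac1{J+1}\Big\{1+2\sum_{k=1}^J\cos\frac{k(2l+1)\pi}{2J+2}\,\cos k\theta\Big\}.$$

We split the sum over $a\ne0$ into the blocks of $N^3$ by (3.2), and apply (3.3) to the factor $e(\xi y)$. With a further error of at most $cN^{3-10r}$, we arrive at

$$\sum_{(v,B)}\sum_{l=0}^J(2^vBM)^{-r}\,H_{v,B,l}\big((2^vM+\eta_l/B)\,y\big). \tag{3.12}$$

Here $H=H_{v,B,l}$ is given by

$$H(z):=\sum_{b\ \mathrm{odd}}h(b/B)\,e(bz),\qquad h(\beta):=\chi(\beta)\Big(\frac{\xi}{\beta+\kappa}\Big)^r\ell_l(\xi/\beta),$$

with $\kappa:=\xi/(2^vBM)\le1/24$. In particular, $|h|\le c\xi^r$.

We shall find, for each $H$, a $1$-periodic $\mathcal E$-network $g_H$ with at most $cNL^3$ terms such that

$$\|H-g_H\|_{L^2(0,1)}\le c\,\xi^rB^rN^{1/2-2r}. \tag{3.13}$$

This suffices. Indeed, the dilation factors in (3.12) are at least $1$, so each of its at most $cL^3$ terms is then approximated in $L^2(I)$ within $c\xi^rM^{-r}N^{1/2-2r}\le c\xi^rN^{1/2-4r}$, and $L^3\xi^r\le L^{4r}$.

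*Step 2: Sampling.* Let $T:=2\lceil NB\rceil$. A comparison of Fourier coefficients shows that

$$\frac1T\sum_{t=0}^{T-1}H^{(r)}(t/T)\,\mathcal E(z-t/T)=H(z)+\sum_{b\ \mathrm{odd}}\sum_{j\ne0}d_{b,j}\,e((b+jT)z), \tag{3.14}$$

where $d_{b,j}:=h(b/B)\,(b/(b+jT))^r$. Only values $|b|\le B\le T/4$ occur. Hence the frequencies $b+jT$ are distinct, and $|d_{b,j}|\le c\xi^r(|j|N)^{-r}$.

Lemma 3.1(b) applies to $H^{(r)}$ with $F(\beta)=(2\pi iB\xi\beta/(\beta+\kappa))^r$, since $|F|\le(4\pi B\xi)^r\le N^{4r}$. At the cost of an error $cN^{-10r}$, we may therefore keep on the left of (3.14) only the terms with $\langle2t/T\rangle<L^3/B$. There are at most $cNL^3$ of them.

The terms on the right with $|j|>N/B$ have total squared norm at most

$$c\,\xi^{2r}BN^{-2r}(N/B)^{1-2r}=c\,\xi^{2r}B^{2r}N^{1-4r}.$$

This also holds when $N/B<1$, and it is acceptable in (3.13).

*Step 3: The remaining terms.* There are at most $cN$ pairs $(b,j)$ with $1\le|j|\le N/B$. We cancel them by a random choice, as in Maurey's argument [11]. For each pair, let $T_j:=2\lceil N/(B|j|)\rceil$, and choose $\vartheta$ uniformly in $[0,1]$, independently for different pairs. Put

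$$X_{b,j}(z):=\frac{(2\pi i)^r}{T_j}\sum_{t=0}^{T_j-1}e\Big(\vartheta+\frac t{T_j}\Big)\,\mathcal E\Big(z-\vartheta-\frac t{T_j}\Big)=\sum_{a\in\mathbf Z}\frac{e(-aT_j\vartheta)}{(1+aT_j)^r}\,e((1+aT_j)z).$$

The function $X_{b,j}(z)-e(z)$ has expectation zero and squared norm at most $cT_j^{-2r}$ in $L^2(0,1)$. By independence, the expected squared norm of

$$\sum_{b}\ \sum_{1\le|j|\le N/B}d_{b,j}\big\{X_{b,j}((b+jT)z)-e((b+jT)z)\big\}$$

is at most $c\sum|d_{b,j}|^2T_j^{-2r}\le cN\cdot\xi^{2r}B^{2r}N^{-4r}$.

We fix an outcome satisfying this bound and subtract $\sum d_{b,j}X_{b,j}((b+jT)z)$ from the network of Step 2. This adds $\sum_{b,j}T_j\le cN\log N$ terms and proves (3.13). ■

*Proof of Theorems 2.1 and 2.2 and Corollary 2.3* The function $\sum_{l=0}^{2R-1}(-1)^l\phi(x+\pi l/R)$ changes sign under translation by $\pi/R$. Its $r$th derivative is therefore a multiple of $\sum_j(-1)^j\delta_{\pi j/R}$. Since a polynomial with this sign change vanishes, the function is a multiple of $\mathcal E(Rx/(2\pi))$. The multiple is nonzero because $\hat\phi(R)\ne0$.

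For $\mathbf k\ne\mathbf 0$, put $\xi:=|\mathbf k|/2$ and $y:=\mathbf k\cdot\mathbf x/(\pi|\mathbf k|)$. Then $e^{i\mathbf k\cdot\mathbf x}=e(\xi y)$. If $\mathbf x$ is uniformly distributed on $Q^s$, then $y$ lies in $I$ and has a density bounded by $\xi$. Each term $\mathcal E(wy+b)$ is a combination of $2R$ neurons with activation function $\phi$ and weights of size at most $2|w|$.

Let $\nu\ge0$ be an integer and $K:=1+|\mathbf k|+\log(\nu+1)$. We claim that there are networks $g_1,g_2$ with complex coefficients and at most $\nu$ neurons each, the weights of $g_1$ having size at most $W$, such that

$$\|e^{i\mathbf k\cdot\mathbf x}-g_1\|_{\infty,s}\le\frac{cK^\gamma}{\{(\nu+1)\min(\nu+1,W)\}^{r}},\qquad \|e^{i\mathbf k\cdot\mathbf x}-g_2\|_s\le\frac{cK^\gamma}{(\nu+1)^{4r-1/2}}. \tag{3.15}$$

To see this, take $N:=\lfloor\nu/(c_1K^7)\rfloor$ with a large constant $c_1$. If $N<24\xi$, then $\nu+1\le cK^8$, and the zero network suffices because $\gamma=33r$. Otherwise $L\le K$ and $N\ge c(\nu+1)/K^7$. We then use Lemma 3.3, with $P$ the largest odd integer not exceeding $\min(N,W)$, and Lemma 3.4. The resulting powers of $K$ are at most $15r$ and $32r+1/2$, respectively. The claim also holds for $\mathbf k=\mathbf 0$, since a constant needs only one neuron.

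Corollary 2.3 follows by taking $\nu$ equal to its parameter $N$ for each $\mathbf k\in\Lambda$, summing with the coefficients $\hat f(\mathbf k)$, and passing to the real part.

Now assume $\|f\|_{*,s}=1$. Put $\alpha_{\mathbf k}:=(1+|\mathbf k|)^\gamma|\hat f(\mathbf k)|\le1$, and give $\nu_{\mathbf k}:=\lfloor n\alpha_{\mathbf k}^\tau\rfloor$ neurons to the frequency $\mathbf k$. The total is at most $n$. We have $K\le c(1+|\mathbf k|)\log n$ and $\nu_{\mathbf k}+1\ge n\alpha_{\mathbf k}^\tau$. If $W\le n$, then also $\min(\nu_{\mathbf k}+1,W)\ge W\alpha_{\mathbf k}^\tau$. Summing (3.15), we obtain the errors

$$c\,\frac{(\log n)^\gamma}{(nW)^r}\sum_{\mathbf k}\alpha_{\mathbf k}^{1-2r\tau}\qquad\text{and}\qquad c\,\frac{(\log n)^\gamma}{n^{4r-1/2}}\sum_{\mathbf k}\alpha_{\mathbf k}^{1-(4r-1/2)\tau}.$$

Both exponents exceed $1-4r\tau=\tau$, so both sums are at most $1$. Taking real parts proves (2.3) and (2.5).

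The bound (2.4) is the classical count of knots. On a line parallel to the first axis, a network $g\in\Pi^W_{\phi,n,s}$ is a piecewise polynomial of degree at most $m$, with at most $q:=\lceil3RnW\rceil$ breakpoints in $[-\pi,\pi]$. Divide a fixed interval on which $|\cos^{(r)}|\ge1/2$ into $2q$ parts of equal length $h$. At least $q$ of the parts have no interior breakpoint. On such a part, the $r$th difference of $\cos-g$ with step $h/(r+1)$ has modulus at least $ch^r$, so the integral of $|\cos-g|^2$ is at least $ch^{2r+1}$. Summing over these parts and integrating over the other variables gives (2.4). ■

We turn to Theorem 2.4. With integer weights, the jumps of a neuron lie on cosets of a finite subgroup of the circle. The following lemma limits the cancellation among such cosets, however large the coefficients may be. We write $\omega(q)$ for the number of distinct prime factors of $q$.

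**Lemma 3.5** *Let $0<\epsilon\le1$ and $\lambda:=3\cdot16^{1/\epsilon}$. Let $\psi$ be an injective character of a finite cyclic group $\Gamma$. Suppose that $u=\sum_ja_j\mathbf 1_{C_j}$, where each $C_j$ is a coset of a subgroup of $\Gamma$, possibly a single point. Then*

$$\Big|\sum_{t\in\Gamma}u(t)\psi(t)\Big|\le\Phi^{1+\epsilon}\max|u|,\qquad\text{where }\Phi:=\sum_j\lambda^{\omega(|C_j|)}. \tag{3.16}$$

*Proof* We call $\lambda^{\omega(|C|)}$ the *cost* of a coset $C$, and use induction on $\omega(|\Gamma|)$. The case $|\Gamma|=1$ is clear, and we may assume $\max|u|=1$.

Write $\Gamma=\Gamma_1\times\Gamma'$, where $\Gamma_1$ is a nontrivial Sylow subgroup belonging to a prime $p$. Then $\psi=\psi_1\otimes\psi'$ with both factors injective, and $C_j=A_j\times C_j'$ with both factors cosets. For $x\in\Gamma_1$, let $\Phi_x$ be the total cost of the cosets with $A_j=\{x\}$. Let $\Phi_*$ be the total cost of those with $|A_j|>1$. Thus $\Phi=\Phi_*+\sum_x\Phi_x$.

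Put $V_x:=\sum_{t\in\Gamma'}u(x,t)\psi'(t)$. The function $u(x,\cdot)$ has a representation of cost at most $\Phi_x+\Phi_*/\lambda\le\Phi$. By the induction hypothesis,

$$|V_x|\le(\Phi_x+\Phi_*/\lambda)\,\Phi^\epsilon. \tag{3.17}$$

Let $S$ be a coset of the subgroup of order $p$ in $\Gamma_1$. Every $A_j$ with $|A_j|>1$ either contains $S$ or is disjoint from it. These cosets therefore cancel in $u(x,\cdot)-u(x',\cdot)$ for $x,x'\in S$, and the induction hypothesis gives

$$|V_x-V_{x'}|\le2(\Phi_x+\Phi_{x'})^{1+\epsilon},\qquad x,x'\in S. \tag{3.18}$$

Call $x$ *heavy* if $\Phi_x>3\Phi/\lambda$, and *light* otherwise. There are at most $\lambda/3$ heavy points in $\Gamma_1$. If $S$ contains $h$ of them, we claim that

$$\Big|\sum_{x\in S}\psi_1(x)V_x\Big|\le\Big\{\sum_{x\in S}\Phi_x+\frac{3h\Phi_*}{\lambda}\Big\}\Phi^\epsilon. \tag{3.19}$$

Summation over all $S$ then yields (3.16).

If $h\ge p/3$, the claim follows from (3.17). Otherwise, $S$ has more than $2h$ light points. Choose $x'\in S$ with $\Phi_{x'}$ minimal. Since $\sum_{x\in S}\psi_1(x)=0$, we may replace $V_x$ by $V_x-V_{x'}$ in (3.19).

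For light $x$, (3.18) gives

$$|V_x-V_{x'}|\le8\,\Phi_x(3\Phi/\lambda)^\epsilon=\tfrac12\Phi_x\Phi^\epsilon.$$

For heavy $x$, (3.17) gives

$$|V_x-V_{x'}|\le(\Phi_x+\Phi_{x'}+2\Phi_*/\lambda)\,\Phi^\epsilon.$$

Finally, $h\Phi_{x'}$ is at most half the sum of $\Phi_x$ over the light points of $S$. Adding these estimates proves (3.19). ■

*Proof of Theorem 2.4* By restricting to almost every line parallel to the first axis, we may assume that $s=1$. We may also assume that $\delta:=\|\cos-g\|_{\infty,1}\le1/4$, so that $|\hat g(1)|\ge1/4$. Let $u(t):=g(t+)-g(t-)$ for $t\in\mathbf R/2\pi\mathbf Z$. Then

$$\max|u|\le2\delta,\qquad \sum_tu(t)e^{-it}=2\pi i\,\hat g(1).$$

The function $u$ is a combination of the indicator functions of at most $cn$ cosets of subgroups of order at most $W$. These subgroups generate a finite cyclic group $\Gamma$, and each of our cosets lies in a single coset of $\Gamma$. We apply Lemma 3.5, after a translation, on each coset of $\Gamma$ and add the results.

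For fixed $\epsilon\in(0,1]$, we have $\lambda^{\omega(q)}\le C_\epsilon q^\epsilon$, because only finitely many primes satisfy $p^\epsilon<\lambda$. Since $\Phi\mapsto\Phi^{1+\epsilon}$ is superadditive, it follows that

$$\pi/2\le2\delta\,(cC_\epsilon nW^\epsilon)^{1+\epsilon}.$$

As $\epsilon$ can be taken arbitrarily small, this proves (2.7). ■

## 4. Conclusions

For admissible periodic splines of degree $m$, sufficiently smooth targets, and real weights bounded by $W\le n$, the best possible error is $(nW)^{-m-1}$, up to logarithms and independently of the dimension. Without a bound on the weights, the mean square order is at least $4m+7/2$. For step activation functions in the uniform norm, polynomially bounded integer weights cannot improve on the order $1$.

We have not determined the best possible order for $W>n$. In particular, we do not know whether the exponent $4m+7/2$ is optimal. We also have no analogue of Theorem 2.4 in the mean square norm.

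## References

1. H. N. Mhaskar and C. A. Micchelli, "Dimension-Independent Bounds on the Degree of Approximation by Neural Networks," *IBM J. Res. Develop.* **38,** 277–284 (1994).
2. H. N. Mhaskar and C. A. Micchelli, "Degree of Approximation by Neural and Translation Networks with a Single Hidden Layer," *Adv. Appl. Math.* **16,** 151–183 (1995).
3. Dinh Dũng, C. A. Micchelli, and Vu Nhat Huy, "Approximation by Translates of a Single Function of Functions in Space Induced by the Convolution with a Given Function," arXiv:1702.08603.
4. J. W. Siegel and J. Xu, "High-Order Approximation Rates for Shallow Neural Networks with Cosine and ReLU$^k$ Activation Functions," *Appl. Comput. Harmon. Anal.* **58,** 1–26 (2022).
5. J. W. Siegel and J. Xu, "Approximation Rates for Neural Networks with General Activation Functions," *Neural Networks* **128,** 313–321 (2020).
6. D. Yarotsky and A. Zhevnerchuk, "The Phase Diagram of Approximation Rates for Deep Neural Networks," *Adv. Neural Info. Process. Syst.* **33** (2020).
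7. D. Yarotsky, "Error Bounds for Approximations with Deep ReLU Networks," *Neural Networks* **94,** 103–114 (2017).
8. I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova, "Nonlinear Approximation and (Deep) ReLU Networks," *Constr. Approx.* **55,** 127–172 (2022).
9. "On Euler Spline Networks as Implicit Neural Representations," arXiv:2612.45608.
10. I. J. Schoenberg, *Cardinal Spline Interpolation*, SIAM, Philadelphia, 1973.
11. G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique, Palaiseau, 1981.
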